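\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{The Uplink--Downlink Trade-off and Order-Optimal Privacy Masks in Cloud-Based LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stabilizable linear plant of any dimension, with nondegenerate Gaussian noise and initial state, is controlled by a curious cloud through an uplink and a downlink privacy mask. The masks may be nonlinear, randomized and have memory, but they share no secret. The privacy loss is the mutual information rate between the state and everything the cloud receives. We determine, up to constant factors depending on the plant and the cost weights, the least quadratic cost under separate budgets on the uplink and downlink parts of this loss. Suppose the plant is unstable with no eigenvalue on the unit circle. If the uplink flow may exceed its infimum by $u\le1$ and the downlink flow is at most $d$, the least cost is of order $1/(u\min\{1,u+d\})$. Bringing the privacy loss within $\epsilon$ of its infimum therefore costs order $\epsilon^{-2}$, whereas counting only the uplink gives $\epsilon^{-1}$. A uniform quantizer with tunable input noise, followed by a constant gain, attains these orders, so no downlink mask saves more than a constant factor. The orders for all other stabilizable plants are also found.
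\end{abstract}

\section{Introduction}

A client who lets a cloud close its feedback loop must tell the cloud something about its plant. If the plant is unstable, the disclosure never stops. In the absence of secret keys, information must reach the cloud at a rate of at least
\begin{equation}
I_0\triangleq\sum\nolimits_{|\lambda|>1}\log|\lambda|,
\end{equation}
where the sum runs over the plant's eigenvalues with multiplicity \cite{nair,sdp,kostina}. A basic question is how much control performance it takes to bring the privacy loss close to this floor, and what kind of mask does so.

Pedram, Tanaka and Hale \cite{pedram} pointed out that a loop leaks in two ways. The cloud learns from the data it receives, and it also knows the commands that move the state. Accordingly, the mutual information splits into an uplink and a downlink directed information \cite{massey}. For a scalar plant with additive white Gaussian masks, they showed that uplink noise lowers the first flow and raises the second. Multi-dimensional plants were left open.

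Hayati, van de Wouw and Murguia \cite{hayati} treated such plants with memoryless linear-Gaussian masks, by minimizing a convex upper bound on the loss. If the downlink flow is ignored, linear-Gaussian masks are optimal and can be found by semidefinite programming \cite{tanaka,sdp}. Digital schemes attain the minimum uplink flow up to an additive gap \cite{prefix,kostina,atay}, but these bounds on the gap do not vanish near $I_0$. Quantizers have also been co-designed with controllers for privacy \cite{weng}. To our knowledge, no lower bound valid for all masks has made use of the downlink flow. It has thus been unclear whether the conflict found in \cite{pedram} belongs to Gaussian masks or to feedback itself.

We answer this question for linear plants with nondegenerate Gaussian noise and initial state, allowing all causal masks that share no secret. For an unstable, stabilizable plant with no eigenvalue on the unit circle, the conclusions are as follows. Each holds up to constant factors that depend on the plant and the cost weights.
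\begin{itemize}
\item[(A)] No masks can remove the conflict. An uplink flow of at most $I_0+u$ and a downlink flow of at most $d$, with $u,d\le1$, require a cost of order $1/(u(u+d))$, and this cost suffices.
\item[(B)] The downlink flow changes the exponent of the privacy-utility trade-off. A privacy loss of $I_0+\epsilon$ costs order $\epsilon^{-2}$ as $\epsilon\to0$, while an uplink flow of $I_0+\epsilon$ costs order $\epsilon^{-1}$.
\item[(C)] Both orders are attained without a downlink mask, by adding noise to the unstable modes and then quantizing them uniformly.
\end{itemize}
Theorem~\ref{thm} covers all stabilizable plants.

The main work is the converse in (A). It cannot count messages, because the masks may be analog and randomized. It must also allow a downlink mask that hides the commands or signals through the plant. Several ingredients are borrowed. The idea that stabilization forces a discounted sum of the disturbances to be communicated underlies \cite{sahai}. The conditional independence of interacting parties is standard in key agreement \cite{maurer}, and randomly shifted dyadic grids are a standard tool in analysis. Uniformly quantized feedback goes back to \cite{delchamps}, and the effect of noise on the entropy of quantized chaotic orbits was studied in \cite{crutchfield}.

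\textbf{Notation}: We write $X^t=(X_0,\dots,X_t)$ and $\avg{a_t}=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^Ta_t$. Entropy $H$, differential entropy $h$ and divergence $D$ are in nats. For probability measures, $\|P-P'\|\in[0,1]$ is the total variation distance, so Pinsker's inequality reads $\|P-P'\|^2\le\frac12D(P\|P')$. We write $x\lesssim y$ if $x\le cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. These constants, and $c_1,c_2,\dots$, are positive and depend only on the plant and the cost weights.

\section{Problem formulation}

The client's plant is
\begin{equation}
X_{t+1}=AX_t+BV_t+W_t,
\end{equation}
where $(A,B)$ is stabilizable, $X_0\sim\mathcal N(0,\Sigma_0)$, $W_t\sim\mathcal N(0,\Sigma)$, and $\Sigma_0,\Sigma\succ0$. A \emph{design} consists of an uplink mask, a controller in the cloud, and a downlink mask:
\begin{equation}
Y_t=f_t(X^t,N),\qquad U_t=k_t(Y^t),\qquad V_t=g_t(U^t,M).
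\end{equation}
The maps are arbitrary measurable functions. The signals $Y_t,U_t$ and the private seeds $N,M$ take values in arbitrary standard Borel spaces. The variables $N,M,X_0,W_0,W_1,\dots$ are independent, so the masks have no common key. A randomized controller is covered by placing its seed in $N$ and appending $U_t$ to $Y_t$. The design has \emph{no downlink mask} if $V_t=U_t$ and $M$ is constant.

For $Q\succ0$ and $R\succeq0$, the control cost is
\[
C_\infty\triangleq\avg{\E[X_t^\top QX_t+V_t^\top RV_t]}.
\]
The process noise alone gives $C_\infty\gtrsim1$. The privacy loss is
\[
I_\infty(X;Y)\triangleq\limsup_{T\to\infty}\tfrac1{T+1}I(X^T;Y^T).
\]
For the masks of \cite{pedram} this is the metric used there, since the Kalman estimates are equivalent to $Y^T$.

Put $d_t=I(Y^t;X_{t+1}\mid X^t)$ and $I(X^T\to Y^T)=\sum_{t\le T}I(X^t;Y_t\mid Y^{t-1})$. The conservation law \cite{massey} states that
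\begin{equation}\label{cons}
I(X^T;Y^T)=I(X^T\to Y^T)+\sum\nolimits_{t<T}d_t .
\end{equation}
We place separate budgets on the two flows:
\begin{equation}\label{budget}
I_\infty(X\to Y)\triangleq\avg{I(X^t;Y_t\mid Y^{t-1})}\le I_0+u,\qquad
I_\infty(X\leftarrow Y)\triangleq\avg{d_t}\le d .
\end{equation}
Let $C^*(u,d)$ be the infimum of $C_\infty$ over designs satisfying \eqref{budget}. Let $C^*_{\rm priv}(\epsilon)$ be its infimum over designs with $I_\infty(X;Y)\le I_0+\epsilon$. Throughout, $0<u\le1$, $0<\epsilon\le1$ and $0\le d\le\infty$.

A change of coordinates affects only constants, so we take $A$ in real Jordan form. A bar, as in $\bar A,\bar B,\bar X_t,\bar W_t$, marks the block with eigenvalues of modulus greater than one. A tilde marks the block with eigenvalues of modulus one. Set $\chi=1$ if the first block is present, and $\chi=0$ otherwise. Let $\kappa$ be the size of the largest complex Jordan block of $\tilde A$, with $\kappa=0$ if there is none. Variables that belong to an absent block are omitted.

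\section{Main Results}

\subsection{The uplink flow in excess of its floor}

Define the discounted future noise $Z_t$ and the variable $\Xi$ by
\[
Z_t=\sum\nolimits_{i\ge0}\bar A^{-i-1}\bar W_{t+i},\qquad \Xi=\bar X_0+Z_0 .
\]
The law of $Z_t$ is a nondegenerate Gaussian that does not depend on $t$, and $Z_t$ is independent of $(X^t,Y^t,M)$. Since $\bar AZ_t=\bar W_t+Z_{t+1}$,
\begin{equation}\label{xi}
\bar X_t+Z_t=\bar A^t\Xi+\sum\nolimits_{i<t}\bar A^{t-1-i}\bar BV_i .
\end{equation}
Stabilizing inputs therefore determine $\Xi$ with exponentially growing precision. What the uplink reveals beyond $\Xi$ and $M$ is measured by
\[
a_t\triangleq I(X^t;Y_t\mid Y^{t-1},M,\Xi).
\]

\begin{lemma}\label{lem1}
Every design with finite cost satisfies
\[
I(X^T\to Y^T)\ge TI_0+\sum\nolimits_{t\le T}a_t-o(T).
\]
If there is no downlink mask, equality holds up to $o(T)$.
\end{lemma}

In particular, finite cost and \eqref{budget} imply $\avg{a_t}\le u$.

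\subsection{Limits on all privacy masks}

\begin{proposition}\label{prop1}
If $\chi=1$, every design satisfying \eqref{budget} has
\[
C_\infty\gtrsim\frac1{u\min\{1,u+d\}} .
\]
\end{proposition}

The product arises as follows. Compare two state trajectories that have the same increments $X_{i+1}-AX_i$ and end at unit distance from each other. Their next increments can have different laws only if two things happen: the difference must affect the messages, and the messages must visibly affect the plant. The first effect is of order $\sqrt u$ and the second of order $\sqrt{u+d}$, and the two multiply. Chaining many such comparisons shows that the increments leave the state undetermined over a length of order $1/\sqrt{u(u+d)}$. So the state cannot be smaller than that.

Modes on the unit circle impose a separate limit, which does not involve $d$.

\begin{proposition}\label{prop2}
If $\kappa\ge1$, every design satisfying \eqref{budget} has $C_\infty\gtrsim u^{1-2\kappa}$.
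\end{proposition}

\subsection{Mask design}

Fix a gain $K$ that stabilizes the subsystem $(\bar X_t,\tilde X_t)$. Choose a step $\Delta\ge1$, a noise level $\sigma\in\{0\}\cup[1,\Delta]$ and an integer $\ell\ge1$. The client sends $Y_t=(\bar Y_t,\tilde Y_t)$ and applies $V_t=U_t=KY_t$. Stable modes are not transmitted. Unstable modes are masked by
\begin{equation}\label{mask}
\bar Y_t=o_t+\Delta\big\lfloor(\bar X_t+\sigma N_t-o_t)/\Delta\big\rfloor ,
\end{equation}
where the $N_t$ are independent standard Gaussian vectors, the $o_t$ are deterministic offsets, and the floor acts on each coordinate.

Modes on the unit circle are refreshed once every $\ell$ steps:
\[
\tilde Y_t=\begin{cases}\Lambda\lfloor\Lambda^{-1}\tilde X_t\rfloor&\text{if $\ell$ divides $t$,}\\
\tilde A\tilde Y_{t-1}+\tilde BU_{t-1}&\text{otherwise.}\end{cases}
\]
Here $\Lambda$ is diagonal. On an upper triangular Jordan block of size $k$ its entries are $\ell^{k-1/2},\ell^{k-3/2},\dots,\ell^{1/2}$, each repeated twice if the eigenvalue is not real.

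\begin{proposition}\label{prop3}
The offsets can be chosen so that
\[
I_\infty(X\to Y)-I_0\lesssim\frac1{\Delta\max\{\sigma,1\}}+\frac1\ell,\qquad
I_\infty(X\leftarrow Y)\lesssim\frac\sigma\Delta,\qquad
C_\infty\lesssim1+\chi\Delta^2+\ell^{2\kappa-1}.
\]
\end{proposition}

\subsection{Privacy-utility trade-off}

The bounds above match.

\begin{theorem}\label{thm}
For every plant as in Section~II, uniformly in $0<u\le1$ and $0\le d\le\infty$,
\begin{equation}\label{main}
C^*(u,d)\asymp1+\frac{\chi}{u\min\{1,u+d\}}+u^{1-2\kappa}.
\end{equation}
The upper bound is attained with a constant gain in the cloud and no downlink mask.
\end{theorem}

\begin{corollary}\label{cor}
For the same plants, the infimum of the privacy loss over designs with finite cost is $I_0$. For $0<\epsilon\le1$,
\[
C^*_{\rm priv}(\epsilon)\asymp1+\chi\,\epsilon^{-2}+\epsilon^{1-2\kappa}.
\]
\end{corollary}

Counting only the uplink gives $C^*(\epsilon,\infty)\asymp1+\chi\epsilon^{-1}+\epsilon^{1-2\kappa}$. Hence the downlink flow raises the order of the cost exactly when $\chi=1$ and $\kappa\le1$.

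\subsection{The roles of the masks}

Consider the case $\chi=1$, $\kappa=0$. By \eqref{main}, the best product $ud$ at a given cost is of constant order throughout the range $u\le d\le1$. The noise level $\sigma$ in \eqref{mask} moves the design along this hyperbola, trading one flow for the other. This is the form that the non-monotonicity of \cite{pedram} takes when all masks are allowed.

The quantizer is what lets the loss approach the floor. For the scalar loop of \cite{pedram}, with $B=1$ and $|A|>1$, Lemma~1 of that paper gives a loss of at least $\frac12\log[(A^2+1/\alpha)(1+K^2\alpha)]$, where $\alpha$ is the noise-to-noise ratio. By the Cauchy--Schwarz inequality and $|A+K|<1$, this exceeds $\log(2|A|-1)>I_0$ for all noise levels.

A downlink mask, however elaborate, lowers the cost by at most a constant factor. Multiplying $\Sigma$ and $\Sigma_0$ by $w>0$ multiplies the optimal costs, with and without such a mask, by $w$. So this factor does not grow when the process noise becomes weak.

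For $\kappa=0$, Corollary~\ref{cor} also holds when the state is measured in white Gaussian noise, as in \cite{hayati}, with constants that depend on this noise. For the lower bound, include the noise in $N$. For the upper bound, add further noise to reach a covariance $\sigma^2I$ with a fixed $\sigma\ge1$, and take $\Delta$ and $\ell$ to be large multiples of $1/\epsilon$.

\section{Proofs}

We use the following fact twice. Suppose two parties hold independent variables, and take turns announcing functions of their own variable and the earlier announcements. Then at every stage their variables are independent given the announcements. This follows by induction, because conditioning a product measure on a function of one factor gives a product measure.

\subsection{Proof of Lemma~\ref{lem1}}

Apply the fact to the parties $N$ and $(M,X_0,W^\infty)$, which announce $Y_t$ and $X_t$, respectively. It gives
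\begin{equation}\label{ci1}
Y_t\ \text{is independent of}\ (M,X_0,W^\infty)\ \text{given}\ (X^t,Y^{t-1}).
\end{equation}
Thus $I(X^t;Y_t\mid Y^{t-1})=I(X^t,M,\Xi;Y_t\mid Y^{t-1})$, and the chain rule yields
\[
I(X^T\to Y^T)=I(M;Y^T)+I(\Xi;Y^T\mid M)+\sum\nolimits_{t\le T}a_t .
\]
By \eqref{xi} and $\log|\det\bar A|=I_0$,
\[
I(\Xi;Y^T\mid M)=h(\Xi)+TI_0-h(\bar X_T+Z_T\mid Y^T,M).
\]
The last entropy is at least $h(Z_T)=h(Z_0)$. It is at most $O(\log T)$, because finite cost implies $\E|X_T|^2=O(T)$. Finally, $I(M;Y^T)\ge0$, with equality if $M$ is constant.

\subsection{Proof of Proposition~\ref{prop1}}

We may assume that the cost is finite, so $\avg{a_t}\le u$. Put
\[
\delta=\sqrt{u\min\{1,u+d\}},
\]
and note that $\delta\ge u$. We must show that $C_\infty\gtrsim\delta^{-2}$.

\emph{Step 1: reduction to one scalar.}
Take an eigenvalue of modulus $\rho>1$, and a real vector $\psi\ne0$ in the span of the real and imaginary parts of one of its eigenvectors. Then $|A^t\psi|\asymp\rho^t$. Define
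\[
\Theta=\frac{\psi^\top\Sigma_0^{-1}X_0}{\psi^\top\Sigma_0^{-1}\psi},\qquad
E_0=X_0-\Theta\psi,\qquad E_{t+1}=BV_t+W_t .
\]
The Gaussian variables $\Theta$ and $E_0$ are uncorrelated, hence independent. Moreover,
\begin{equation}\label{line}
X_t=\Theta A^t\psi+\sum\nolimits_{i\le t}A^{t-i}E_i ,
\end{equation}
and $X^t$ and $(\Theta,E^t)$ determine each other. Apply the fact above to the parties $(\Theta,N)$ and $(M,E_0,W^\infty)$, with announcements $E_0,Y_0,E_1,Y_1,\dots$. This gives
\begin{align}
&(\Theta,Y_t)\ \text{is independent of}\ M\ \text{given}\ (E^t,Y^{t-1}),\label{ci2}\\
&\Theta\ \text{is independent of}\ E_{t+1}\ \text{given}\ (E^t,Y^t).\label{ci3}
\end{align}

Let $\omega$ be uniform on $[0,2)$ and independent of everything else. All information quantities and conditional laws below are also conditioned on $\omega$. For integers $j\ge-1$, let $\mathcal D_j$ be the partition of $\mathbb R$ into half-open intervals, called cells, with endpoints in $\omega+2^{-j}\mathbb Z$. These partitions are nested. Let $[\Theta]_j$ be the cell of $\mathcal D_j$ that contains $\Theta$. Set $j_t=\lceil t\log_2\rho\rceil$, so that $\rho^t\le2^{j_t}<2\rho^t$.

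\emph{Step 2: a message says little about the position within a cell.}
We claim that
\begin{equation}\label{fine}
I(\Theta;Y_t\mid[\Theta]_j,E^t,Y^{t-1})\lesssim a_t\qquad\text{for all }j\ge j_t-1 .
\end{equation}
By the chain rule, $a_t\ge I(\Theta;Y_t\mid E^t,Y^{t-1},M,\Xi)$. Put $\psi_t=\bar A^t\bar\psi$ and $O_t=\Theta\psi_t+Z_t$. Given $(E^t,Y^{t-1},M)$, equations \eqref{xi} and \eqref{line} show that $\Xi$ and $O_t$ determine each other. Given $(E^t,Y^{t-1})$, the three variables $(\Theta,Y_t)$, $M$ and $Z_t$ are independent by \eqref{ci2}. So $M$ can be dropped:
\[
a_t\ge I(\Theta;Y_t\mid O_t,E^t,Y^{t-1}).
\]

Now fix $(\omega,E^t,Y^{t-1})$, and let $\mu$ be the conditional law of $\Theta$. Let $P_\theta$, $P_q$ and $P^x$ be the conditional laws of $Y_t$ given $\Theta=\theta$, $\Theta\in q$ and $O_t=x$, respectively. If $\theta$ lies in a cell $q\in\mathcal D_j$ with midpoint $\theta_q$, then $|(\theta-\theta_q)\psi_t|\le c_1$. Let $\varphi$ be the density of $Z_t$, and put $\varphi_*(x)=\min_{|y|\le c_1}\varphi(x+y)$. Then
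\begin{align*}
I(\Theta;Y_t\mid O_t)&=\iint\varphi(x-\theta\psi_t)D(P_\theta\|P^x)\,\mu(d\theta)\,dx\\
&\ge\sum_q\int\varphi_*(x-\theta_q\psi_t)\int_qD(P_\theta\|P^x)\,\mu(d\theta)\,dx\\
&\ge\Big(\int\varphi_*\Big)\sum_q\int_qD(P_\theta\|P_q)\,\mu(d\theta).
\end{align*}
The last step holds because the mixture $P_q$ minimizes $\int_qD(P_\theta\|\cdot)\,\mu(d\theta)$. The final sum equals $I(\Theta;Y_t\mid[\Theta]_j)$, and $\int\varphi_*$ is a positive constant. Averaging proves \eqref{fine}.

\emph{Step 3: the whole past says little about the next digit.}
Define
\begin{align*}
b_t&=I(\Theta;E_{t+1}\mid[\Theta]_{j_t-1},E^t),\\
r_t&=I([\Theta]_{j_{t+1}};E^{t+1}\mid[\Theta]_{j_t}),\\
s_t&=I([\Theta]_{j_t};E^t,Y^t\mid[\Theta]_{j_t-1}).
\end{align*}
We claim that
\begin{equation}\label{small}
\avg{b_t}+\avg{r_t}+\avg{s_t}\lesssim u .
\end{equation}
Let $(i_t)$ be either of the sequences $(j_t)$ and $(j_t-1)$. Let $F_0,F_1,\dots$ be any random variables with $F_0$ independent of $\Theta$. Expanding $I(\Theta;F^{t+1}\mid[\Theta]_{i_t})$ in two ways gives
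\[
I(\Theta;F^t\mid[\Theta]_{i_t})+I(\Theta;F_{t+1}\mid[\Theta]_{i_t},F^t)
=I([\Theta]_{i_{t+1}};F^{t+1}\mid[\Theta]_{i_t})+I(\Theta;F^{t+1}\mid[\Theta]_{i_{t+1}}).
\]
By induction on $T$,
\begin{equation}\label{swap}
\sum_{t\le T}I(\Theta;F_{t+1}\mid[\Theta]_{i_t},F^t)
=\sum_{t\le T}I([\Theta]_{i_{t+1}};F^{t+1}\mid[\Theta]_{i_t})+I(\Theta;F^{T+1}\mid[\Theta]_{i_{T+1}}).
\end{equation}

First take $F_0=E_0$ and $F_{t+1}=(Y_t,E_{t+1})$. By \eqref{ci3} and \eqref{fine}, the left side of \eqref{swap} is $\lesssim\sum_{t\le T}a_t$, and hence so is the right side. With $i_t=j_t$, the $t$-th summand on the right is at least $r_t$. This bounds $\avg{r_t}$.

With $i_t=j_t-1$, let $t'$ be the last time at which $j_{t'}=j_t$. Then $i_{t'}=j_t-1$ and $i_{t'+1}\ge j_t$, so the $t'$-th summand on the right is at least $s_t$. Since $0\le t'-t<\lceil1/\log_2\rho\rceil$, each summand is used a bounded number of times. This bounds $\avg{s_t}$.

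Finally, keep $i_t=j_t-1$ and take $F_t=E_t$. This can only decrease each term on the right of \eqref{swap}, and it turns the left side into $\sum_{t\le T}b_t$. This proves \eqref{small}.

\emph{Step 4: adjacent cells predict almost the same increment.}
For a cell $q$, let $w_t(q)=\Pr(\Theta\in q\mid E^t)$. Let $\pi_q$ be the law of $E_{t+1}$ given $E^t$ and $\Theta\in q$. Define
\[
\tau_t=\E\sum\nolimits_{q\sim q'}\min\{w_t(q),w_t(q')\}\,\|\pi_q-\pi_{q'}\| ,
\]
where the sum runs over unordered pairs of adjacent cells of $\mathcal D_{j_t}$. We claim that
\begin{equation}\label{tau}
\avg{\tau_t}\lesssim\delta .
\end{equation}
Call $q,q'$ siblings if $p=q\cup q'$ belongs to $\mathcal D_{j_t-1}$. Adding $2^{-j_t}$ to $\omega$ modulo $2$ preserves $\mathcal D_{j_t}$ and the law of $\omega$. It also exchanges the sibling pairs with the other adjacent pairs. Siblings therefore contribute exactly half of $\tau_t$.

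Condition on $E^t$ and on $\Theta\in p=q\cup q'$, where $q$ is the left half of $p$. Let $\nu$ be the conditional law of $Y^t$, and let $\gamma$ be the conditional probability of $\Theta\in q$. Let $\gamma(y)$ be this probability given also $Y^t=y$. Let $\pi^y$ be the law of $E_{t+1}$ given $E^t$ and $Y^t=y$. By \eqref{ci3}, further conditioning on $\Theta$ does not change $\pi^y$. Hence
\[
\gamma\pi_q=\int\gamma(y)\pi^y\,\nu(dy),\qquad
\pi_p=\int\pi^y\,\nu(dy)=\gamma\pi_q+(1-\gamma)\pi_{q'} .
\]
Together with $\gamma=\int\gamma(y)\,\nu(dy)$, these give
\begin{equation}\label{cov}
\gamma(1-\gamma)(\pi_q-\pi_{q'})=\int(\gamma(y)-\gamma)(\pi^y-\pi_p)\,\nu(dy).
\end{equation}
Since $\min\{w_t(q),w_t(q')\}\le2w_t(p)\gamma(1-\gamma)$, we obtain
\[
\tau_t\le4\,\E\big[\,|\gamma(Y^t)-\gamma|\;\|\pi^{Y^t}-\pi_p\|\,\big],\qquad\text{with }p=[\Theta]_{j_t-1}.
\]

Pinsker's inequality bounds both factors. For the first, $\E|\gamma(Y^t)-\gamma|^2\le s_t/2$. For the second,
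\[
2\,\E\|\pi^{Y^t}-\pi_p\|^2\le I(Y^t;E_{t+1}\mid[\Theta]_{j_t-1},E^t)
\le b_t+I(Y^t;E_{t+1}\mid\Theta,E^t)=b_t+d_t .
\]
The second factor is also at most one. The Cauchy--Schwarz inequality thus gives $\tau_t\lesssim\sqrt{s_t\min\{1,b_t+d_t\}}$. Applying it again to the time average, and using \eqref{small}, proves \eqref{tau}.

\emph{Step 5: chaining.}
Fix a time $t_0$, and call the cells of $\mathcal D_{j_{t_0}}$ roots. For $t\ge t_0$ and $j\ge j_{t_0}$, define
\[
m(t,j)=\E\sum_{\text{roots }p}2^{j-j_{t_0}}\min_{q\in\mathcal D_j,\ q\subset p}w_t(q).
\]
This is the expected part of the posterior of $\Theta$ that is spread evenly over the level-$j$ cells of each root. It lies in $[0,1]$, and $m(t_0,j_{t_0})=1$. Write $L=2^{j_t-j_{t_0}}$, so that $\frac12\rho^{t-t_0}\le L\le2\rho^{t-t_0}$. We bound the decrease of $m$ caused by observing $E_{t+1}$, and then the decrease caused by refining the cells.

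Let $q_1,\dots,q_L$ be the cells of $\mathcal D_{j_t}$ in one root, listed in order. If one of them has $w_t(q_i)=0$, the root contributes nothing to $m(t,j_t)$. Otherwise, let $\phi_i$ be the density of $\pi_{q_i}$ with respect to the law of $E_{t+1}$ given $E^t$. Bayes' rule gives $w_{t+1}(q_i)=w_t(q_i)\phi_i(E_{t+1})$. Also, $\min_i\phi_i\ge\phi_1-\sum_{i<L}(\phi_i-\phi_{i+1})^+$. Therefore
\[
\E\big[\min_iw_{t+1}(q_i)\,\big|\,E^t\big]\ge\Big(\min_iw_t(q_i)\Big)\Big(1-\sum_{i<L}\|\pi_{q_i}-\pi_{q_{i+1}}\|\Big).
\]
Multiplying by $L$, summing over the roots and taking expectations gives
\begin{equation}\label{obs}
m(t,j_t)-m(t+1,j_t)\le L\tau_t .
\end{equation}

Next, each $q\in\mathcal D_{j_t}$ splits into $L'=2^{j_{t+1}-j_t}\le2\rho$ cells of $\mathcal D_{j_{t+1}}$. Let $\beta(q)$ be the total variation distance between the uniform law on these cells and their posterior law given $E^{t+1}$ and $\Theta\in q$. Each of these cells $q'$ satisfies
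\[
L'w_{t+1}(q')\ge w_{t+1}(q)\,(1-L'\beta(q)).
\]
By Pinsker's inequality,
\[
2\,\E\sum\nolimits_qw_{t+1}(q)\beta(q)^2\le\log L'-H([\Theta]_{j_{t+1}}\mid[\Theta]_{j_t},E^{t+1})=r_t+\eta_t ,
\]
where $\eta_t=\log L'-H([\Theta]_{j_{t+1}}\mid[\Theta]_{j_t})$. Since $\Theta$ is Gaussian, $H([\Theta]_j)-j\log2\to h(\Theta)$, and so $\eta_t\to0$.

For a root $p$, put $m_p=L\min_{q\subset p}w_{t+1}(q)$, with $q\in\mathcal D_{j_t}$. Then $\sum_pm_p\le1$, and $m_p\le Lw_{t+1}(q)$ for each $q\subset p$. By the Cauchy--Schwarz inequality,
\begin{align}
m(t+1,j_t)-m(t+1,j_{t+1})&\le L'\,\E\sum_pm_p\max_{q\subset p}\beta(q)\nonumber\\
&\le L'\Big(\E\sum_pm_p\sum_{q\subset p}\beta(q)^2\Big)^{1/2}\lesssim\sqrt{L(r_t+\eta_t)} .\label{ref}
\end{align}

Adding \eqref{obs} and \eqref{ref} over $k$ consecutive times gives
\[
1-m(t_0+k,j_{t_0+k})\lesssim\sum_{i<k}\Big(\rho^i\tau_{t_0+i}+\rho^{i/2}\sqrt{r_{t_0+i}+\eta_{t_0+i}}\Big).
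\]
Keep $k$ fixed and average over $t_0$. By \eqref{small}, \eqref{tau}, Jensen's inequality and $u\le\delta$,
\begin{equation}\label{chain}
\avg{1-m(t_0+k,j_{t_0+k})}\le c_2\big(\rho^k\delta+\sqrt{\rho^k\delta}\,\big).
\end{equation}

\emph{Step 6: the cost.}
Choose $c_3$ so that $c_2(c_3+\sqrt{c_3})\le\frac12$, and let $k$ be the largest integer with $\rho^k\delta\le c_3$. Then $\rho^k\asymp1/\delta$. If $\rho^k<16$, then $\delta\gtrsim1$, and the claim follows from $C_\infty\gtrsim1$.

Otherwise, put $t=t_0+k$, so that $L\ge8$. Projecting \eqref{line} onto $A^t\psi$ gives $|X_t|\ge|A^t\psi|\,|\Theta-\hat\Theta|$ for some function $\hat\Theta$ of $E^t$. In each root, at most $L/4+2\le L/2$ of the $L$ cells come within distance $2^{-j_{t_0}}/8$ of $\hat\Theta$. Hence
\[
\Pr\big(|\Theta-\hat\Theta|\ge2^{-j_{t_0}}/8\big)\ge\tfrac12m(t,j_t),
\]
and $\E|X_t|^2\gtrsim\rho^{2k}m(t,j_t)$. Averaging over $t_0$ and using \eqref{chain} gives $C_\infty\gtrsim\rho^{2k}\asymp\delta^{-2}$.

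\subsection{Proof of Proposition~\ref{prop2}}

Again assume that the cost is finite. Let $\Pi_t=(M,\Xi,X_0,W^{t-1})$, which is equivalent to $(M,Z_t,X_0,W^{t-1})$. The trajectory $X^t$ is a function of $(X_0,W^\infty,Y^{t-1},M)$. So \eqref{ci1} and the chain rule give
\[
\sum\nolimits_{t\le T}a_t=I(X_0,W^\infty;Y^T\mid M,\Xi)\ge\sum\nolimits_{t\le T}I(W_t;Y^T\mid\Pi_t).
\]
Fix an integer $\ell$, and put $J_t=I(W_t,\dots,W_{t+\ell-1};Y^T\mid\Pi_t)$. Each $J_t$ is a sum of $\ell$ consecutive terms on the right, so $\sum_{t\le T-\ell}J_t\le\ell\sum_{t\le T}a_t$.

Since $\|\tilde A^i\|\asymp(i+1)^{\kappa-1}$, some coordinate $G_t$ of $\sum_{i<\ell}\tilde A^{\ell-1-i}\tilde W_{t+i}$ has variance $\gtrsim\ell^{2\kappa-1}$. Its covariance with $Z_t$ has norm $\lesssim\ell^{\kappa-1}$, because $\|\bar A^{-i}\|$ is summable. Thus there is an integer constant $\ell_0$ such that, for $\ell\ge\ell_0$, the law of $G_t$ given $\Pi_t$ is Gaussian with variance $\gtrsim\ell^{2\kappa-1}$.

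For $t+\ell\le T$, the corresponding coordinate of $\tilde X_{t+\ell}$ equals $G_t$ plus a function of $(\Pi_t,Y^T)$. The maximum entropy property of the Gaussian law gives
\[
\E|X_{t+\ell}|^2\ge\frac{e^{2h(G_t\mid\Pi_t,Y^T)}}{2\pi e}\gtrsim\ell^{2\kappa-1}e^{-2J_t}.
\]
Average over $t$, apply Jensen's inequality, and let $T\to\infty$. This gives $C_\infty\gtrsim\ell^{2\kappa-1}e^{-2\ell u}$. Now take $\ell=\max\{\ell_0,\lceil1/u\rceil\}$.

\subsection{Proof of Proposition~\ref{prop3}}

For real $x$, let $P_x^\sigma$ be the law of $\lfloor(x+\sigma G)/\Delta\rfloor$, where $G\sim\mathcal N(0,1)$.

\begin{lemma}\label{lem2}
For $1\le\sigma\le\Delta$ and real $z$, with absolute constants,
\[
\int_0^\Delta\! H(P^\sigma_x)\,dx\lesssim\sigma,\qquad
\int_0^\Delta\! D(P^\sigma_x\|P^\sigma_{x+z})\,dx\lesssim\frac{z^2+|z|^3}\sigma,\qquad
\int_0^\Delta\! D(P^0_x\|P^1_{x+z})\,dx\lesssim1+|z|^3 .
\]
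\end{lemma}

\begin{IEEEproof}
By scaling, it suffices to take $\sigma=1$. Put $r=\min\{x,\Delta-x\}$ and $J=\lfloor(x+G)/\Delta\rfloor$. Then $|J|\le1+|G|$, and $J=0$ unless $|G|\ge r$. So $\E|J|\lesssim e^{-r^2/4}$. Comparing $|J|$ with the geometric law of the same mean, and adding the entropy of the sign, gives $H(J)\le3\sqrt{\E|J|}$. The first bound follows.

For the second bound, data processing gives $D(P^1_x\|P^1_{x+z})\le z^2/2$. This suffices on the set $r\le2|z|+2$. Off this set, we use
\[
-\partial_y^2\log P^1_y(j)=1-\operatorname{Var}\big(G\mid y+G\in[j\Delta,(j+1)\Delta)\big)\le1 .
\]
If $j=0$ and $|y-x|\le|z|$, the conditioning event contains $\{|G|\le r/2\}$, so the expression is $\lesssim e^{-r^2/16}$. The indices $j\ne0$ have total $P^1_x$-probability at most $2e^{-r^2/2}$. Apply Taylor's formula to each $\log P^1_{x+z}(j)$ and average under $P^1_x$. The linear terms cancel, since $\sum_j\partial_xP^1_x(j)=0$. This leaves $D(P^1_x\|P^1_{x+z})\lesssim z^2e^{-r^2/16}$, whose integral is $\lesssim z^2$.

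The third integrand is $-\log\Pr(x+z+G\in[0,\Delta))$. It is always $\lesssim1+z^2$, because $[0,\Delta]$ contains a unit interval that contains $x$. For $r>2|z|+2$, it is at most $-\log\Pr(|G|\le r/2)\lesssim e^{-r^2/8}$.
\end{IEEEproof}

\emph{Cost.} The formula for the powers of a Jordan block gives $\|\Lambda^{-1}\tilde A^i\Lambda\|\lesssim1$ for $0\le i\le\ell$. Also, $\|\Lambda^{-1}\|=\ell^{-1/2}$ and $\|\Lambda\|=\ell^{\kappa-1/2}$. At a refresh time, $\Lambda^{-1}(\tilde X_t-\tilde Y_t)$ lies in the unit cube. Between refreshes, the error $\tilde X_t-\tilde Y_t$ evolves under $\tilde A$, driven only by $\tilde W_t$. The scaled error therefore has second moment $\lesssim1$ at all times. The same holds for the scaled prediction error at the next refresh.

It follows that $\E|\tilde X_t-\tilde Y_t|^2\lesssim\ell^{2\kappa-1}$. For any offsets, we also have $\E|\bar X_t-\bar Y_t|^2\lesssim\Delta^2$. These errors and $W_t$ drive a stable closed loop, so Minkowski's inequality gives the bound on $C_\infty$.

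\emph{Uplink flow.} An integer vector at bounded mean-square distance from a known point has bounded entropy. Hence $H(\tilde Y_t\mid Y^{t-1})\lesssim1$ at refresh times, and it vanishes at all other times.

By \eqref{xi}, $\bar X_t+Z_t$ is a function of $(Y^{t-1},\Xi)$. The information $I(X^t;\bar Y_t\mid Y^{t-1},\Xi)$ is at most the expected divergence of the law of $\bar Y_t$ given $\bar X_t$ from any law determined by $(Y^{t-1},\Xi)$. With $\sigma'=\max\{\sigma,1\}$ and $i$ indexing coordinates, this gives
\[
a_t\le H(\tilde Y_t\mid Y^{t-1})+a_t',\qquad
a_t'=\sum\nolimits_i\E\,D\big(P^\sigma_{\bar X_{t,i}-o_{t,i}}\,\big\|\,P^{\sigma'}_{\bar X_{t,i}+Z_{t,i}-o_{t,i}}\big).
\]

\emph{Downlink flow.} The sequence $Y^T$ is discrete and has finite entropy. By \eqref{cons},
\[
\sum_{t<T}d_t\le H(Y^T)-I(X^T\to Y^T)=\sum_{t\le T}H(Y_t\mid X^t,Y^{t-1})=\sum_{t\le T}d_t',\qquad
d_t'=\sum\nolimits_i\E\,H\big(P^\sigma_{\bar X_{t,i}-o_{t,i}}\big).
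\]
If $\sigma=0$, then $d_t'=0$.

\emph{Offsets.} We choose the offsets one at a time. The law of $(\bar X_t,Z_t)$ is fixed by $o_0,\dots,o_{t-1}$, and the integrands in Lemma~\ref{lem2} have period $\Delta$ in $x$. So the averages of $a_t'$ and $d_t'$ over $o_t$ in a cube of side $\Delta$ are $\lesssim1/(\sigma'\Delta)$ and $\lesssim\sigma/\Delta$, respectively. By Markov's inequality, some $o_t$ makes each of them at most three times its average. With these offsets, $\avg{d_t}\lesssim\sigma/\Delta$ and $\avg{a_t}\lesssim1/(\sigma'\Delta)+1/\ell$. The equality case of Lemma~\ref{lem1} completes the proof.

\subsection{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}

The lower bound in \eqref{main} follows from Propositions~\ref{prop1} and~\ref{prop2} and $C_\infty\gtrsim1$. For $\kappa=0$, the last term of \eqref{main} is at most one.

For the upper bound, put $d_*=\min\{d,1\}$ and $\ell=\lceil c_4/u\rceil$, and take
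\[
(\sigma,\Delta)=\begin{cases}(0,\ c_4/u)&\text{if }d_*\le u,\\
\big(\sqrt{d_*/u},\ c_4/\sqrt{ud_*}\big)&\text{if }d_*>u .\end{cases}
\]
For a large constant $c_4\ge1$, Proposition~\ref{prop3} shows that \eqref{budget} holds. Since $\Delta^2\le2c_4^2/(u\min\{1,u+d\})$, it also gives the stated cost.

For the corollary, Lemma~\ref{lem1} shows that finite cost forces $\liminf_T\frac1{T+1}I(X^T\to Y^T)\ge I_0$. By \eqref{cons}, the privacy loss is then at least $I_0$, and a loss of at most $I_0+\epsilon$ implies \eqref{budget} with $u=d=\epsilon$. Conversely, \eqref{budget} with $u=\epsilon$ and $d=0$ implies a loss of at most $I_0+\epsilon$. Therefore
\[
C^*(\epsilon,\epsilon)\le C^*_{\rm priv}(\epsilon)\le C^*(\epsilon,0),
\]
and Theorem~\ref{thm} gives the same order on both sides.

\section{Future Work}

Our bounds do not determine the constants in \eqref{main}. In particular, they leave open whether a downlink mask can improve the constant in Corollary~\ref{cor}. The full two-budget trade-off with noisy sensors also remains open, since the deterministic mask used here for small $d$ is then unavailable.

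\begin{thebibliography}{99}
\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM Journal on Control and Optimization}, vol.~43, no.~2, 2004.

\bibitem{sdp} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~1, 2018.

\bibitem{kostina} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~11, 2019.

\bibitem{pedram} A.~R. Pedram, T.~Tanaka, and M.~Hale, ``Bidirectional information flow and the roles of privacy masks in cloud-based control,'' arXiv:1905.07459, 2019.

\bibitem{massey} J.~L. Massey and P.~C. Massey, ``Conservation of mutual and directed information,'' \emph{International Symposium on Information Theory (ISIT)}, 2005.

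\bibitem{hayati} H.~Hayati, N.~van de Wouw, and C.~Murguia, ``Infinite horizon privacy in networked control systems: Utility/privacy tradeoffs and design tools,'' arXiv:2303.17519, 2023.

\bibitem{tanaka} T.~Tanaka, M.~Skoglund, H.~Sandberg, and K.~H. Johansson, ``Directed information as privacy measure in cloud-based control,'' arXiv:1705.02802, 2017.

\bibitem{prefix} T.~Tanaka, K.~H. Johansson, T.~Oechtering, H.~Sandberg, and M.~Skoglund, ``Rate of prefix-free codes in LQG control systems,'' arXiv:1604.01227, 2016.

\bibitem{atay} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.

\bibitem{weng} C.~Weng and E.~Nekouei, ``Optimal privacy-aware co-design of quantizer and controller in networked control systems,'' arXiv:2604.08860, 2026.

\bibitem{sahai} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~8, 2006.

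\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Transactions on Information Theory}, vol.~39, no.~3, 1993.

\bibitem{delchamps} D.~F. Delchamps, ``Stabilizing a linear system with quantized state feedback,'' \emph{IEEE Transactions on Automatic Control}, vol.~35, no.~8, 1990.

\bibitem{crutchfield} J.~P. Crutchfield and N.~H. Packard, ``Symbolic dynamics of noisy chaos,'' \emph{Physica D}, vol.~7, 1983.
\end{thebibliography}

\end{document}
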